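\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Ac{{\cal A}}
\def\Bc{{\cal B}}
\def\Ec{{\cal E}}
\def\Fc{{\cal F}}
\def\Kc{{\cal K}}
\def\Mc{{\cal M}}
\def\Rc{{\cal R}}
\def\Tc{{\cal T}}
\def\eps{\varepsilon}
\def\dv{\mathrm{div}}
\def\1{\mathbf{1}}

\title{Sharp Uniqueness Criteria for\\ Quadratic Mean Field Games with Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a classical mean field game, aversion to crowds implies that the equilibrium is unique. Claisse, Ren and Tan left open whether this remains true when the agents die and reproduce at rates that depend on their position. We answer the question for their quadratic model, set on the torus with smooth rates and with a running cost that may depend on time. Uniqueness holds for all local nondecreasing couplings if and only if some convex combination of the death rate and the net growth rate is constant. It holds for all regular nonlocal monotone couplings if and only if the birth rate is constant. In particular, if the mean number of offspring is a constant and the death rate is not, then local crowd aversion guarantees uniqueness exactly when the branching is critical or subcritical. In the supercritical case, for any horizon, smooth positive initial density and bounded local monotone running cost, a suitable monotone terminal cost produces three equilibria. The main tool is a new family of monotonicity formulas of Lasry--Lions type, with an exponent determined by the branching mechanism.
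\end{abstract}

\section{Introduction}

Mean field games (MFG) were introduced by Lasry and Lions~\cite{LL} and by Huang, Malham\'e and Caines~\cite{HMC} to describe equilibria among many small agents. A basic theorem of~\cite{LL} states that the equilibrium is unique when the costs are monotone in the distribution of the population. Other sufficient conditions have been found since, among them displacement monotonicity~\cite{GMMZ}, anti-monotonicity~\cite{MZ} and the conditions of Graber and M\'esz\'aros~\cite{GM}. Cirant and Porretta~\cite{CP} showed that diffusion can compensate for a small defect of monotonicity. Without such assumptions there may be several equilibria, see Bardi and Fischer~\cite{BF} and Cirant~\cite{Cirant}. In all these works the size of the population is fixed.

\vspace{0.5em}

Claisse, Ren and Tan~\cite{CRT} introduced a game in which the population is a branching diffusion. An agent at position $x$ dies at rate $\gamma(x)$ and leaves $\ell$ children with probability $p_\ell(x)$. She minimizes the cost incurred during her own life. Write
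\[
 k:=\sum_{\ell\ge 0}\ell\,p_\ell,\qquad \beta:=k\gamma,\qquad r:=\beta-\gamma
\]
for the mean number of offspring, the birth rate and the net growth rate. With a quadratic cost of motion, the value function $u$ and the population density $m$ solve
\begin{align}
 \partial_t u+\Delta u-\tfrac12|Du|^2-\gamma u+f(t,x,m(t))&=0,\label{eq:hjb}\\
 \partial_t m-\Delta m-\dv(m\,Du)-r\,m&=0,\label{eq:fp}\\
 u(T)=g(\cdot,m(T)),\qquad m(0)&=m_0.\label{eq:bc}
\end{align}
Existence is proved in~\cite{CRT}, and uniqueness is obtained when $\gamma$ and the $p_\ell$ are constant. The authors point out that the Lasry--Lions computation otherwise produces a term with no sign, and they leave uniqueness open. Later work on mean field branching diffusions has addressed well-posedness and propagation of chaos~\cite{CKT,CaoRT} and optimal control~\cite{EHLT}. We are not aware of an answer to the uniqueness question.

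\vspace{0.5em}

In this paper we determine the branching mechanisms for which monotonicity implies uniqueness. We work on the torus, with smooth rates that depend only on the position, and we let $f$ depend on time. The answer, given in Theorem~\ref{thm:main}, depends on the class of couplings.
\begin{center}
\begin{tabular}{l|l}
Class of couplings & Uniqueness throughout the class if and only if\\ \hline
local and nondecreasing & $\theta\gamma+(1-\theta)r$ is constant for some $\theta\in[0,1]$\\
regular nonlocal, monotone & $\beta=\gamma+r$ is constant\\
regular nonlocal, monotone at fixed mass & $\gamma$ and $r$ are constant
\end{tabular}
\end{center}
The first line is the main result. Suppose that $k$ is constant and $\gamma$ is not. The Lasry--Lions argument then applies only if $k=0$, that is, if nobody reproduces. For local couplings, however, uniqueness holds on the whole range $0\le k\le1$, and it fails for every $k>1$. The threshold for uniqueness is thus the criticality threshold of the branching process. Above it, the failure occurs for every horizon and initial density and for every bounded local monotone running cost, time-independent ones included (Corollary~\ref{cor:critical}).

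\vspace{0.5em}

The threshold has a simple interpretation. Agents who expect a crowded world at time $T$ attach less value to survival, so they move to places where $\gamma$ is large. If $k>1$, this increases the population and confirms their expectation. If $k\le1$, it does not. The content of the uniqueness theorem is that no other feedback can sustain a second equilibrium.

\vspace{0.5em}

To prove it, we associate with two solutions the functions $a=(u_1-u_2)/2$ and $b=a+\log(m_1/m_2)$, and the quantity
\begin{equation}\label{eq:intro}
 \int_{\T^d}\sqrt{m_1m_2}\,\int_b^a s^{q}\cosh\Big(s-\frac{a+b}2\Big)\,ds\,dx .
\end{equation}
An order structure allows us to assume that $a,b\ge0$. If $q\ge0$ and $r+q\gamma$ is constant, then~\eqref{eq:intro} is nondecreasing in time up to an exponential factor. For $q=0$ it is the difference of the masses. For $q=1$ it is a multiple of the sum of the Lasry--Lions pairing and the symmetrized relative entropy. A constant offspring mean corresponds to $q=1-k$. For $q<0$ the inequality reverses, and we use this to prove multiplicity. The remaining counterexamples come from a probabilistic construction, in which the agents choose between two routes.

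\vspace{0.5em}

Several ingredients come from earlier work. The change of variables and the monotone iteration of Section~\ref{sec:order} were used by Gu\'eant~\cite{Gueant} for quadratic games without branching. The passage from an unstable fixed point to three fixed points is a standard device in ordered spaces, see Amann~\cite{Amann}. Extremal equilibria also appear in submodular games~\cite{DFFN}, under an assumption of complementarity rather than crowd aversion. The functional~\eqref{eq:intro} is related in spirit to the general relative entropy of Michel, Mischler and Perthame~\cite{MMP} for linear equations. We found it by superposing the quantities $\sinh\frac12(|a-s|-|b-s|)$, as one does with Kru\v{z}kov's entropies~\cite{Kruzkov}. To our knowledge the resulting formula is new.

\vspace{0.5em}

Section~\ref{sec:formulation} contains the assumptions and the statements. Section~\ref{sec:pde} proves the uniqueness results and the supercritical multiplicity theorem by PDE methods. Section~\ref{sec:proba} shows that the conditions in the table are necessary. It also shows that the first line needs the cost of motion to be constant in time. A regularity argument is given in the appendix.

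\paragraph{Notations.}
(i) $\T^d:=\R^d/\mathbb{Z}^d$ with $d\ge1$. Integrals without a domain are over $\T^d$, $\|\cdot\|$ is the supremum norm, and smooth means $C^\infty$.

\noindent (ii) $\Mc$ is the set of finite nonnegative measures on $\T^d$, with the bounded Lipschitz distance. We identify a density with its measure and write $\langle\chi,\mu\rangle:=\int\chi\,d\mu$.

\section{Formulation of the Problem}\label{sec:formulation}

\subsection{Solutions and Couplings}

The following assumption is in force throughout.

\begin{Assumption}\label{ass}
{\rm(i)} The functions $\gamma,r:\T^d\to\R$ are smooth and $\gamma\ge0$. We set $\beta:=\gamma+r$.

\noindent{\rm(ii)} The horizon $T$ is positive and $m_0$ is a smooth positive probability density on $\T^d$.
\end{Assumption}

A \emph{solution} is a pair $(u,m)$ of functions in $C^{1,2}([0,T]\times\T^d)$ satisfying \eqref{eq:hjb}--\eqref{eq:bc}. By the maximum principle, $m>0$. We refer to~\cite[Section~3]{CRT} for the derivation of the system from the branching game.

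\begin{Definition}
{\rm(i)} A coupling $(f,g)$ is \emph{local monotone} if
\[
 f(t,x,m)=F(t,x,m(x)),\qquad g(x,m)=G(x,m(x)),
\]
where $F(t,x,z)$ and $G(x,z)$ are smooth for $(t,x,z)\in[0,T]\times\T^d\times(0,\infty)$ and nondecreasing in $z$.

\noindent{\rm(ii)} It is \emph{regular} if $f(t,x,\mu)$ and $g(x,\mu)$ are defined for $\mu\in\Mc$ and smooth in $(t,x)$, and if they and each of their derivatives in $(t,x)$ are bounded and Lipschitz in $\mu$.

\noindent{\rm(iii)} A regular coupling is \emph{monotone} if, for all $t$ and all $\mu,\nu\in\Mc$,
\begin{equation}\label{eq:LL}
 \big\langle f(t,\cdot,\mu)-f(t,\cdot,\nu),\mu-\nu\big\rangle\ge0,\qquad
 \big\langle g(\cdot,\mu)-g(\cdot,\nu),\mu-\nu\big\rangle\ge0 .
\end{equation}
It is \emph{monotone at fixed mass} if~\eqref{eq:LL} holds whenever $\mu(\T^d)=\nu(\T^d)$.
\end{Definition}

The last notion is the one considered in~\cite[Section~3.1]{CRT}, except that we do not require a strict inequality for $f$.

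\subsection{Main Results}

\begin{Theorem}\label{thm:main}
Fix $\gamma,r,T$ and $m_0$ as in Assumption~\ref{ass}.

\noindent{\rm(i)} The system \eqref{eq:hjb}--\eqref{eq:bc} has at most one solution for every local monotone coupling if and only if
\begin{equation}\label{eq:balance}
 \theta\gamma+(1-\theta)r\ \text{ is constant for some }\theta\in[0,1].
\end{equation}

\noindent{\rm(ii)} It has at most one solution for every regular monotone coupling if and only if $\beta$ is constant.

\noindent{\rm(iii)} It has at most one solution for every regular coupling that is monotone at fixed mass if and only if $\gamma$ and $r$ are constant.

\noindent Whenever one of these conditions fails, the corresponding class contains a coupling with a continuum of solutions, in which $f$ is a function of $(t,x)$ only.
\end{Theorem}

Sufficiency is proved in Section~\ref{sec:sufficiency} and necessity in Section~\ref{sec:necessity}. The case $\theta=1$ of~(i) says that, if the death rate is constant, uniqueness holds however the fertility varies in space.

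For bounded local monotone couplings there is always an equilibrium that is best for all agents, and one that is worst, even if~\eqref{eq:balance} fails.

\begin{Proposition}\label{prop:order}
Let $(F,G)$ be local monotone and bounded. Then there are solutions $(\underline u,\underline m)$ and $(\overline u,\overline m)$ such that every solution $(u,m)$ satisfies
\[
 \underline u\le u\le\overline u,\qquad
 \underline u+2\log\underline m\le u+2\log m\le\overline u+2\log\overline m .
\]
\end{Proposition}

In the supercritical case, a steep enough terminal cost places any given equilibrium strictly between two others. The proof is given in Section~\ref{sec:super}.

\begin{Theorem}\label{thm:super}
Assume that $\gamma$ is not constant and that $r+q\gamma$ is constant for some $q<0$. Let $F$ be local monotone and bounded, and let $(u,m)$ be a smooth solution of \eqref{eq:hjb}--\eqref{eq:fp} with $m(0)=m_0$. Then there is $K>0$ with the following property. If $G$ is local monotone and bounded, and
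\[
 G(x,m(T,x))=u(T,x),\qquad \partial_zG(x,m(T,x))\ge K\qquad\text{for all }x,
\]
then \eqref{eq:hjb}--\eqref{eq:bc} has, besides $(u,m)$, two solutions $(u^\pm,m^\pm)$ with $u^-<u<u^+$ on $[0,T]\times\T^d$.
\end{Theorem}

\begin{Corollary}\label{cor:critical}
Assume that $\gamma$ is not constant and that the mean number of offspring is a constant $k\ge0$, so that $r=(k-1)\gamma$. Fix $T$, $m_0$ and a bounded local monotone $F$. Then \eqref{eq:hjb}--\eqref{eq:bc} has exactly one solution for every bounded local monotone $G$ if and only if $k\le1$.
\end{Corollary}

\begin{proof}
Existence follows from Proposition~\ref{prop:order}. If $k\le1$, then~\eqref{eq:balance} holds with $\theta=(1-k)/(2-k)$. If $k>1$, take a solution $(u,m)$ for the terminal cost $0$, and apply Theorem~\ref{thm:super} with $q=1-k$ and $G(x,z)=\tanh\big(K(z-m(T,x))\big)$.
\end{proof}

Theorem~\ref{thm:main}(i) does not extend to arbitrary convex Hamiltonians. Given a smooth $\kappa:[0,T]\to(0,\infty)$, consider the game with cost of motion $|\alpha|^2/(2\kappa(t))$. Its system is \eqref{eq:hjb}--\eqref{eq:bc} with $|Du|^2$ and $\dv(m\,Du)$ multiplied by $\kappa(t)$.

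\begin{Proposition}\label{prop:kappa}
This system has at most one solution for every such $\kappa$ and every local monotone coupling if and only if $\beta$ is constant.
\end{Proposition}

\begin{Remark}\rm
The examples that prove necessity in Theorem~\ref{thm:main} use a running cost that depends on time. We do not claim the same classification within time-independent running costs, beyond Theorem~\ref{thm:super} and Corollary~\ref{cor:critical}. We also do not treat the state space $\R^d$, or rates that depend on the control or on the population.
\end{Remark}

\section{PDE Analysis}\label{sec:pde}

We first rewrite the system with local couplings as a fixed point problem for an order-preserving map. We then derive the monotonicity formula, and apply it with $q\ge0$ in Section~\ref{sec:sufficiency}. Section~\ref{sec:super} uses its linearized form with $q<0$.

\subsection{Order Structure}\label{sec:order}

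Let $(F,G)$ be local monotone. Put $\hat F(t,x,y):=F(t,x,e^{y/2})$ and $\hat G(x,y):=G(x,e^{y/2})$. Let $\Gamma(x,y)$ be the unique root $\xi$ of $\xi=\hat G(x,y-\xi)$. This function is smooth, and
\begin{equation}\label{eq:Gamma}
 \partial_y\Gamma=\frac{\partial_y\hat G}{1+\partial_y\hat G}\in[0,1),
\end{equation}
where $\partial_y\hat G$ is evaluated at $(x,y-\Gamma)$. We introduce the unknown
\[
 w:=u+2\log m .
\]
Equation~\eqref{eq:fp} reads $2\partial_t\log m=\Delta w+\Delta u+\frac12(|Dw|^2-|Du|^2)+2r$. Hence \eqref{eq:hjb}--\eqref{eq:bc} is equivalent to
\begin{align}
 -\partial_tu-\Delta u+\tfrac12|Du|^2+\gamma u&=\hat F(t,x,w-u), & u(T)&=\Gamma(\cdot,w(T)),\label{eq:u}\\
 \partial_tw-\Delta w-\tfrac12|Dw|^2+\hat F(t,x,w-u)&=\gamma u+2r, & w(0)&=u(0)+2\log m_0.\label{eq:w}
\end{align}

\begin{Lemma}\label{lem:iteration}
Let $(F,G)$ be local monotone and bounded.

\noindent{\rm(i)} For smooth $w$, \eqref{eq:u} has a unique smooth solution $u=\Ac w$. For smooth $u$, \eqref{eq:w} has a unique smooth solution $w=\Bc u$. Both maps preserve the pointwise order, and $\Tc:=\Bc\Ac$ satisfies $\|\Tc w\|\le M$ with $M$ independent of $w$.

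\noindent{\rm(ii)} If $w^0$ is smooth and $\Tc w^0\ge w^0$ (resp.\ $\Tc w^0\le w^0$), then $\Tc^nw^0$ increases (resp.\ decreases) to a smooth fixed point of $\Tc$.

\noindent{\rm(iii)} Every solution of \eqref{eq:hjb}--\eqref{eq:bc} is smooth. Thus solutions correspond one to one to smooth fixed points of $\Tc$.
\end{Lemma}

The lemma is proved in Appendix~\ref{app}.

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Iterating $\Tc$ from the constants $-M$ and $M$ gives fixed points $\underline w$ and $\overline w$. Any fixed point $w$ lies between $-M$ and $M$, hence between their iterates. So $\underline w\le w\le\overline w$ and $\Ac\underline w\le\Ac w\le\Ac\overline w$.
\end{proof}

\subsection{A Family of Monotonicity Formulas}

Let $(u_1,m_1)$ and $(u_2,m_2)$ be smooth solutions for the same local monotone coupling, and set
\[
 a:=\frac{u_1-u_2}2,\quad b:=\frac{w_1-w_2}2,\quad
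 \tilde u:=\frac{u_1+u_2}2,\quad \tilde w:=\frac{w_1+w_2}2,\quad \mu:=\sqrt{m_1m_2}.
\]
Note that $b-a=\log(m_1/m_2)$. Write $\hat F(t,x,w_1-u_1)-\hat F(t,x,w_2-u_2)=2c\,(b-a)$, where $c\ge0$ is the average of $\partial_y\hat F$ between the two arguments. Subtracting the equations gives
\begin{align}
 -\partial_ta-\Delta a+D\tilde u\cdot Da+(\gamma+c)a&=c\,b, & a(T)&=\sigma\,b(T),\label{eq:a}\\
 \partial_tb-\Delta b-D\tilde w\cdot Db+c\,b&=(\gamma+c)a, & b(0)&=a(0),\label{eq:b}
\end{align}
where $\sigma$ is an average of $\partial_y\Gamma$, so that $0\le\sigma<1$.

\begin{Proposition}\label{prop:formula}
Let $\omega$ be smooth on an open interval containing the values of $a$ and $b$. Define
\[
 Q(a,b):=\int_b^a\omega(s)\cosh\Big(s-\frac{a+b}2\Big)ds,\qquad
 P(a,b):=\int_b^a\omega'(s)\cosh\Big(s-\frac{a+b}2\Big)ds .
\]
Then
\begin{equation}\label{eq:formula}
\begin{split}
 \frac{d}{dt}\int\mu\,Q(a,b)
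 ={}&\int\frac{m_1+m_2}2\Big(\omega'(a)|Da|^2+\omega'(b)|Db|^2\Big)\\
 &+\int\mu\,c\,(a-b)P+\int\mu\,(\gamma aP+rQ).
\end{split}
\end{equation}
If $\omega$ is nondecreasing, the first two integrals on the right are nonnegative.
\end{Proposition}

\begin{proof}
Let $B:=\frac12(D\tilde u+D\tilde w)$ and $S:=\gamma a+c(a-b)$. Since $D\log\mu=\frac12(D\tilde w-D\tilde u)$, equations \eqref{eq:a}--\eqref{eq:b} become
\begin{equation}\label{eq:sym}
 \partial_ta-B\cdot Da=-\mu^{-1}\dv(\mu Da)+S,\qquad
 \partial_tb-B\cdot Db=\mu^{-1}\dv(\mu Db)+S .
\end{equation}
Next we average the equations for $\log m_1$ and $\log m_2$. We have $\frac12(|Du_1|^2+|Du_2|^2)=|D\tilde u|^2+|Da|^2$, and likewise for $w$. This gives
\[
 \partial_t\mu=\dv(\mu B)+\mu\Big(r+\tfrac14|Db|^2-\tfrac14|Da|^2\Big).
\]
We now differentiate $\int\mu Q$ and integrate by parts. The terms containing $B$ add up to $\int\dv(\mu QB)=0$. The two terms $Q_{ab}\,Da\cdot Db$ have opposite signs and cancel. What remains is
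\begin{equation}\label{eq:general}
 \frac d{dt}\int\mu Q=\int\mu\Big[\big(Q_{aa}-\tfrac14Q\big)|Da|^2+\big(\tfrac14Q-Q_{bb}\big)|Db|^2+(Q_a+Q_b)S+rQ\Big].
\end{equation}
Let $\delta:=(a-b)/2$. Then
\[
 Q_a=\omega(a)\cosh\delta-\frac12\int_b^a\omega(s)\sinh\Big(s-\frac{a+b}2\Big)ds,
 \qquad Q_{aa}=\omega'(a)\cosh\delta+\tfrac14Q .
\]
Since $Q(a,b)=-Q(b,a)$, we also have $Q_{bb}=-\omega'(b)\cosh\delta+\frac14Q$. Translating $a$ and $b$ together shows that $Q_a+Q_b=P$. Finally $\mu\cosh\delta=(m_1+m_2)/2$. Substituting in~\eqref{eq:general} gives~\eqref{eq:formula}. If $\omega'\ge0$, then $(a-b)P\ge0$, which proves the last statement.
\end{proof}

\begin{Remark}\rm
The weight $\cosh$ absorbs the terms $\frac14Q$ in~\eqref{eq:general}. This is why the formula has a sign even when the two solutions are far apart. Powers are the natural choice of $\omega$ because $s\omega'=q\omega$ allows $aP$ to be compared with $qQ$.
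\end{Remark}

\subsection{Proof of Theorem~\ref{thm:main}: Sufficiency}\label{sec:sufficiency}

(i) Assume~\eqref{eq:balance}, and suppose that there are two distinct solutions. Replace $z$ by $\zeta(z)$ in $F$ and $G$, where $\zeta$ is smooth and nondecreasing, has compact range in $(0,\infty)$, and is the identity on the values of both densities. The two solutions are unaffected, so we may assume that $F$ and $G$ are bounded.

By Proposition~\ref{prop:order}, we may then take $(u_1,m_1)=(\overline u,\overline m)$ and $(u_2,m_2)=(\underline u,\underline m)$, which are distinct. Thus $a,b\ge0$. Also $a\not\equiv0$, since $w_i=\Bc u_i$. The strong maximum principle gives $a(0)>0$ by~\eqref{eq:a}, and then $b>0$ on $[0,T]\times\T^d$ by~\eqref{eq:b}. Hence
\begin{equation}\label{eq:ends}
 a(0)=b(0),\qquad 0\le a(T)<b(T).
\end{equation}

\emph{The case $\theta<1$.} Put $q:=\theta/(1-\theta)\ge0$, so that $\lambda:=r+q\gamma$ is constant. For $\eps\in(0,1]$, apply Proposition~\ref{prop:formula} with $\omega(s)=(s+\eps)^q$, and let $\Ec_\eps(t):=\int\mu Q$. Since $q\omega=(s+\eps)\omega'$,
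\[
 aP-qQ=\int_b^a(a-s)\,\omega'(s)\cosh\Big(s-\frac{a+b}2\Big)ds-\eps P .
\]
The integral is nonnegative, whether $a\ge b$ or $a\le b$. Moreover $|P|\le|\omega(a)-\omega(b)|\cosh\frac{a-b}2$ is bounded uniformly in $\eps$. As $\gamma\ge0$, formula~\eqref{eq:formula} gives
\[
 \Ec_\eps'\ge\lambda\,\Ec_\eps-C\eps .
\]
By~\eqref{eq:ends}, $\Ec_\eps(0)=0$, and so $\Ec_\eps(T)\ge-C'\eps$. On the other hand, again by~\eqref{eq:ends},
\[
 \lim_{\eps\to0}\Ec_\eps(T)=-\int\mu(T)\int_{a(T)}^{b(T)}s^q\cosh\Big(s-\frac{a(T)+b(T)}2\Big)ds\,dx<0 .
\]
This is a contradiction.

\emph{The case $\theta=1$.} Now $\gamma$ is constant. The functions $a^*:=e^{-\gamma t}a$ and $b^*:=e^{-\gamma t}b$ satisfy
\begin{align*}
 -\partial_ta^*-\Delta a^*+D\tilde u\cdot Da^*+c\,(a^*-b^*)&=0,\\
 \partial_tb^*-\Delta b^*-D\tilde w\cdot Db^*+(\gamma+c)(b^*-a^*)&=0 .
\end{align*}
Let $N:=\max b^*$. The function $N-a^*$ is positive at time $T$ by~\eqref{eq:ends}, and it is a supersolution for $-\partial_t-\Delta+D\tilde u\cdot D+c$. Hence $\max a^*<N$. The second equation and $b^*(0)=a^*(0)$ give $b^*\le\max a^*$. This is again a contradiction.

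\vspace{0.5em}

\noindent(ii) Here the computation of~\cite{LL} suffices. For two solutions, write $f_i:=f(t,\cdot,m_i(t))$. Then
\begin{equation}\label{eq:LLid}
\begin{split}
 \frac d{dt}\int(u_1-u_2)(m_1-m_2)={}&\int\beta\,(u_1-u_2)(m_1-m_2)-\int(f_1-f_2)(m_1-m_2)\\
 &-\int\frac{m_1+m_2}2|Du_1-Du_2|^2 .
\end{split}
\end{equation}
If $\beta$ is constant, we multiply by $e^{-\beta t}$, integrate in time and use~\eqref{eq:LL}. This gives $Du_1=Du_2$. Then $m_1=m_2$ by~\eqref{eq:fp}, and $u_1=u_2$ by~\eqref{eq:hjb}.

\vspace{0.5em}

\noindent(iii) This is the case noted in~\cite{CRT}. As $r$ is constant, $m_1(t)$ and $m_2(t)$ have the same mass. As $\beta$ is constant, the argument of~(ii) applies. \qed

\subsection{Proof of Theorem~\ref{thm:super}}\label{sec:super}

Let $w:=u+2\log m$, $c:=\partial_y\hat F(t,x,w-u)\ge0$ and $\lambda:=r+q\gamma$. For smooth $\sigma:\T^d\to[0,1]$ we define a linear operator $\Kc_\sigma$ on $C([0,T]\times\T^d)$. Given $b$, we solve in turn, in the mild sense,
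\begin{align}
 -\partial_ta-\Delta a+Du\cdot Da+(\gamma+c)a&=c\,b, & a(T)&=\sigma b(T),\label{eq:la}\\
 \partial_t\hat b-\Delta\hat b-Dw\cdot D\hat b+c\,\hat b&=(\gamma+c)a, & \hat b(0)&=a(0),\label{eq:lb}
\end{align}
and set $\Kc_\sigma b:=\hat b$.

\vspace{0.5em}

\noindent(i) \emph{A principal eigenfunction.} The operator $\Kc_1$ is positive. It is compact, because $\|a\|$ and $\|Da(0)\|$ are at most $C\|b\|$, and hence so is a H\"older norm of $\hat b$. Its spectral radius $\varrho$ is positive, because $\Kc_11$ is bounded below by a positive constant. By the Krein--Rutman theorem~\cite{KR}, a compact positive operator on a space of continuous functions on a compact set has its spectral radius, if nonzero, as an eigenvalue with a nonnegative eigenfunction.

Let $b$ be such an eigenfunction, and let $a$ and $\hat b=\varrho b$ be given by \eqref{eq:la}--\eqref{eq:lb} with $\sigma=1$. These functions are smooth by the bootstrap of Appendix~\ref{app}. Since $a\not\equiv0$, the strong maximum principle gives $a(0)>0$. It follows that $\hat b>0$ everywhere, so $a(T)=b(T)>0$, and finally $a>0$ everywhere.

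\vspace{0.5em}

\noindent(ii) \emph{We have $\varrho>1$.} Suppose that $\varrho\le1$, so that $\hat b\le b$. Let $\Phi$ be a primitive of $s^q$ on $(0,\infty)$. It is strictly increasing, with $\Phi''<0$ and $s\Phi''=q\Phi'$. Set
\[
 \Ec(t):=\int m\,\big(\Phi(a)-\Phi(\hat b)\big).
\]
With $B:=\frac12(Du+Dw)$ we have $\partial_tm=\dv(mB)+rm$ and, as in~\eqref{eq:sym},
\begin{align*}
 \partial_ta-B\cdot Da&=-m^{-1}\dv(mDa)+\gamma a+c(a-b),\\
 \partial_t\hat b-B\cdot D\hat b&=m^{-1}\dv(mD\hat b)+\gamma a+c(a-\hat b).
\end{align*}
We integrate by parts and use $r=\lambda-q\gamma$ to obtain
\begin{align*}
 \Ec'-\lambda\Ec=\int m\Big[&\Phi''(a)|Da|^2+\Phi''(\hat b)|D\hat b|^2+\gamma\int_{\hat b}^a(a-s)\Phi''(s)\,ds\\
 &+c\,(a-\hat b)\big(\Phi'(a)-\Phi'(\hat b)\big)-c\,(b-\hat b)\Phi'(a)\Big].
\end{align*}
All five terms are nonpositive. But $\Ec(0)=0$, and $\Ec(T)\ge0$ because $a(T)=b(T)\ge\hat b(T)$. So $\Ec\equiv0$ and all five terms vanish. From $\Ec(T)=0$ we get $\varrho=1$. The vanishing of the first two terms shows that $a$ and $b$ depend only on $t$, and then $\Ec\equiv0$ gives $a=b$. Equation~\eqref{eq:la} reduces to $a'(t)=\gamma(x)a(t)$. This is impossible, since $a>0$ and $\gamma$ is not constant.

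\vspace{0.5em}

\noindent(iii) \emph{Two further solutions.} Fix $\sigma_0\in(1/\varrho,1)$. For $G$ as in the statement, $w$ is a fixed point of $\Tc$. Let $\sigma:=\partial_y\Gamma(\cdot,w(T))$. In~\eqref{eq:Gamma} we have $\partial_y\hat G=\frac12m(T)\,\partial_zG(\cdot,m(T))$. So we can choose $K$, depending only on $\sigma_0$ and $\min m(T)$, such that $\sigma\ge\sigma_0$. By comparison,
\[
 \Kc_\sigma b\ge\sigma_0\,\Kc_1b=\sigma_0\varrho\,b .
\]
Differentiating \eqref{eq:u}--\eqref{eq:w} with respect to a parameter gives $\Tc(w\pm\eps b)=w\pm\eps\Kc_\sigma b+o(\eps)$ uniformly. Since $\sigma_0\varrho>1$ and $\min b>0$, for small $\eps>0$ we have
\[
 \Tc(w+\eps b)\ge w+\eps b,\qquad \Tc(w-\eps b)\le w-\eps b .
\]
Lemma~\ref{lem:iteration}(ii) yields fixed points $w^-<w<w^+$. Put $u^\pm:=\Ac w^\pm$. As $\Gamma$ is nondecreasing and $\sigma>0$, we have $u^-(T)<u(T)<u^+(T)$. The maximum principle extends these strict inequalities to $[0,T]$. \qed

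\section{Probabilistic Construction of Multiple Equilibria}\label{sec:proba}

We build the counterexamples by choosing the value function first and the coupling afterwards. Section~\ref{sec:response} reduces the task to finding a drift under which the terminal density responds to the terminal cost with the wrong sign. Section~\ref{sec:routes} computes this response when the agents choose between two routes. The last two subsections draw the conclusions.

\subsection{Linear Response}\label{sec:response}

Let $u$ be any smooth function on $[0,T]\times\T^d$. It solves~\eqref{eq:hjb} for the running cost
\[
 f(t,x):=-\partial_tu-\Delta u+\tfrac12|Du|^2+\gamma u .
\]
Given a smooth $h\not\equiv0$ on $\T^d$ and $s\in\R$, let $u^s$ solve~\eqref{eq:hjb} with this $f$ and $u^s(T)=u(T)+sh$. Let $m^s$ be the corresponding solution of~\eqref{eq:fp} starting from $m_0$. These functions are smooth in $(s,t,x)$. We write $\dot m:=\partial_sm^s(T)|_{s=0}$.

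\begin{Lemma}\label{lem:continuum}
In each of the following cases there is a terminal cost $g$ of the stated type such that $(u^s,m^s)$ solves \eqref{eq:hjb}--\eqref{eq:bc} for all small $|s|$.

\noindent{\rm(i)} If $h\ge0$ and $\dot m>0$ on the support of $h$, then $g$ can be taken local monotone.

\noindent{\rm(ii)} If $\int h\,\dot m>0$, then $g$ can be taken regular and monotone.

\noindent{\rm(iii)} If $\int\dot m\ne0$, then $g$ can be taken regular and monotone at fixed mass.
\end{Lemma}

\begin{proof}
(i) Choose $\eta>0$ and an open neighbourhood $O$ of the support of $h$ such that $\partial_sm^s(T,x)>0$ for $|s|<2\eta$ and $x\in O$. Let $\zeta$ be smooth and nondecreasing, equal to the identity near $0$, and constant on $(-\infty,-\eta]$ and on $[\eta,\infty)$. For $x\in O$, set
\[
 G\big(x,m^s(T,x)\big):=u(T,x)+h(x)\zeta(s),\qquad|s|<2\eta,
\]
and extend $G(x,\cdot)$ by constants. For $x\notin O$, set $G(x,z):=u(T,x)$. Then $G$ is nondecreasing in $z$, and it is smooth by the implicit function theorem.

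(ii), (iii) Take $\chi:=h$ in case~(ii) and $\chi:=1$ in case~(iii). The map $s\mapsto\langle\chi,m^s(T)\rangle$ has a nonzero derivative at $0$. Let $\Theta$ be a smooth monotone function that inverts it near $0$ and whose derivative has compact support. Put $g(x,\mu):=u(T,x)+h(x)\Theta(\langle\chi,\mu\rangle)$. Then
\[
 \big\langle g(\cdot,\mu)-g(\cdot,\nu),\mu-\nu\big\rangle=\big(\Theta(\langle\chi,\mu\rangle)-\Theta(\langle\chi,\nu\rangle)\big)\langle h,\mu-\nu\rangle .
\]
In case~(ii) this is nonnegative, because $\Theta$ is nondecreasing. In case~(iii) it vanishes when the masses are equal.
\end{proof}

We now compute $\dot m$. Let $a$ and $b$ be the derivatives of $u^s$ and $u^s+2\log m^s$ at $s=0$, and put $m:=m^0$ and $y:=mb$. By~\eqref{eq:w}, $\partial_tb=\Delta b+(Du+2D\log m)\cdot Db+\gamma a$. Therefore
\begin{equation}\label{eq:linear}
\begin{aligned}
 \partial_ta+\Delta a-Du\cdot Da-\gamma a&=0, &\qquad a(T)&=h,\\
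 \partial_tm-\Delta m-\dv(m\,Du)-rm&=0, & m(0)&=m_0,\\
 \partial_ty-\Delta y-\dv(y\,Du)-ry&=\gamma ma, & y(0)&=m_0\,a(0),
\end{aligned}
\end{equation}
and
\[
 2\dot m=\Rc_uh:=y(T)-m(T)h .
\]
Let $X$ be the diffusion with generator $\Delta-Du\cdot D$ and initial law $m_0$, and let $(\Fc_t)$ be its filtration. The Feynman--Kac formula gives, for continuous $\chi$,
\begin{equation}\label{eq:FK}
 \int\chi\,\Rc_uh=\E\big[\chi(X_T)\,Y\big],\qquad
 Y:=e^{\int_0^Tr(X_t)dt}\Big(a(0,X_0)+\int_0^T\gamma(X_t)a(t,X_t)\,dt-h(X_T)\Big),
\end{equation}
where
\begin{equation}\label{eq:FKa}
 a(t,X_t)=\E\Big[e^{-\int_t^T\gamma(X_s)ds}\,h(X_T)\,\Big|\,\Fc_t\Big].
\end{equation}

\begin{Remark}\label{rem:smoothing}\rm
Call $u$ \emph{piecewise smooth} if it extends smoothly to each closed interval of a finite partition of $[0,T]$. No time derivative of $u$ appears in~\eqref{eq:linear}. So $\Rc_u$ is defined for such $u$, and \eqref{eq:FK}--\eqref{eq:FKa} remain valid.

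Let $u_j:=\vartheta_j(t)u$, where the smooth functions $\vartheta_j$ take values in $[0,1]$, vanish near the points of the partition (including $T$), and tend to $1$ almost everywhere. Then $u_j$ is smooth and $\Rc_{u_j}h\to\Rc_uh$ uniformly. Indeed, take the three equations of~\eqref{eq:linear} in order. In each, the difference of the solutions solves a linear equation with uniformly bounded coefficients, whose data tend to $0$ uniformly and whose source tends to $0$ in $L^1(0,T;L^\infty)$. It is thus enough to check the strict inequalities of Lemma~\ref{lem:continuum} for a piecewise smooth $u$.
\end{Remark}

\subsection{A Choice between Two Routes}\label{sec:routes}

Our first lemma shows that a gradient drift can erase the past of the diffusion in an arbitrarily short time.

\begin{Lemma}\label{lem:reset}
Let $\eps>0$ and let $\nu$ be a smooth positive probability density. There is a piecewise smooth $u$ on $[0,\eps]$ for which the transition density $\pi$ of $X$ from time $0$ to time $\eps$ satisfies $|\pi(x,x')/\nu(x')-1|\le\eps$ for all $x,x'$.
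\end{Lemma}

\begin{proof}
Let $H$ be the kernel of $e^{\eps\Delta/2}$, which is smooth and positive. For smooth $\varphi>0$, the choice $u(t)=-2\log\big(e^{(\eps/2-t)\Delta}\varphi\big)$ on $[0,\eps/2]$ is a Doob transform. Its transition density is
\[
 \pi_\varphi(x,x')=\frac{H(x,x')\varphi(x')}{\int H(x,\cdot)\varphi}.
\]
We use such a drift on each half of $[0,\eps]$, with functions $\varphi_1$ and $\varphi_2$.

Take $\varphi_2:=\nu/H(0,\cdot)$. Then $\pi_{\varphi_2}(z,x')/\nu(x')$ is continuous in $(z,x')$ and equals $1$ at $z=0$. Let $\varphi_1$ run through smooth positive probability densities converging weakly to $\delta_0$. Since $\pi_{\varphi_1}(x,\cdot)\le(\max H/\min H)\,\varphi_1$, the laws $\pi_{\varphi_1}(x,\cdot)$ concentrate at $0$ uniformly in $x$. Hence $\int\pi_{\varphi_1}(x,z)\pi_{\varphi_2}(z,x')\,dz/\nu(x')$ tends to $1$ uniformly in $(x,x')$.
\end{proof}

A \emph{pair of routes} consists of two smooth curves $z_1,z_2:[0,T]\to\T^d$ with $z_1(t)\ne z_2(t)$ for all $t$. The survival probability and the growth factor along route $i$ are
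\[
 S_i:=e^{-\int_0^T\gamma(z_i(t))dt},\qquad W_i:=e^{\int_0^Tr(z_i(t))dt}.
\]
For a function $\chi$ on $\T^d$ we write $\chi_i:=\chi(z_i(T))$.

\begin{Proposition}\label{prop:routes}
Fix a pair of routes.

\noindent{\rm(i)} There are piecewise smooth functions $u_\eps$ such that, for all smooth $h$ and continuous $\chi$,
\[
 \int\chi\,\Rc_{u_\eps}h\xrightarrow[\eps\to0]{}-\tfrac14\,(W_1\chi_1-W_2\chi_2)(S_1h_1-S_2h_2).
\]

\noindent{\rm(ii)} There are piecewise smooth functions $u_\eps$ such that, uniformly on $\T^d$,
\[
 \Rc_{u_\eps}1\xrightarrow[\eps\to0]{}-\tfrac14\,(W_1-W_2)(S_1-S_2).
\]
\end{Proposition}

\begin{proof}
(i) Let $\Psi$ be a smooth function on $[0,T]\times\T^d$ that equals $\frac12|x-z_i(t)|^2$ in a fixed neighbourhood of route $i$, for $i=1,2$. Let $\eps$ be small. On $[0,\eps]$ we use Lemma~\ref{lem:reset}, with a density $\nu$ giving mass at least $\frac12-\eps$ to each of the balls of radius $\eps^2$ around $z_1(\eps)$ and $z_2(\eps)$. The events
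\[
 A_i:=\{|X_\eps-z_i(\eps)|\le\eps^2\}
\]
are disjoint. Hence $\P(A_i\,|\,X_0)\to\frac12$ uniformly as $\eps\to0$.

On $[\eps,T]$ we take $u_\eps:=L\Psi$ with $L$ large. Let $Z$ be the Brownian motion driving $X$. On $A_i$, and until $|X_t-z_i(t)|$ reaches $\eps$, the process $X-z_i$ solves a linear equation. It therefore satisfies
\[
 |X_t-z_i(t)|\le\eps^2+\frac{\|z_i'\|}L+\sqrt2\,\Big|\int_\eps^te^{-L(t-s)}dZ_s\Big| .
\]
The last term tends to $0$ uniformly in $t$, almost surely, as $L\to\infty$; this follows by integrating by parts. So we can choose $L=L(\eps)$ such that, given $A_i$, the process stays within $\eps$ of $z_i$ on $[\eps,T]$ with probability at least $1-\eps$.

For $t\in[0,T]$ put $a_i(t):=h_i\exp\big(-\int_t^T\gamma(z_i(s))ds\big)$. By construction,
\[
 e^{-\int_t^T\gamma(X_s)ds}\,h(X_T)-\sum_{i}\1_{A_i}a_i(t)\longrightarrow0\quad\text{in }L^1 .
\]
We condition on $\Fc_t$ and use~\eqref{eq:FKa}. For fixed $t>0$ and $\eps<t$ the events $A_i$ belong to $\Fc_t$, so $a(t,X_t)-\sum_i\1_{A_i}a_i(t)\to0$ in $L^1$. For $t=0$ we get $a(0,X_0)\to\frac12(S_1h_1+S_2h_2)$ in $L^1$. Moreover $\int_0^T\gamma(z_i)a_i\,dt=h_i-S_ih_i$. All the variables in~\eqref{eq:FK} are bounded uniformly in $\eps$. Therefore
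\[
 \E\big[\chi(X_T)Y\big]\longrightarrow\frac12\sum_iW_i\chi_i\Big(\frac{S_1h_1+S_2h_2}2-S_ih_i\Big),
\]
which is the stated limit.

(ii) We keep the same construction on $[0,T-\eps]$, and use Lemma~\ref{lem:reset} with $\nu=1$ on $[T-\eps,T]$. Take $h=1$. The last interval changes the time integrals by $O(\eps)$, so the argument above still gives $\E[Y]\to-\frac14(W_1-W_2)(S_1-S_2)$.

Let $Y'$ be obtained from $Y$ by stopping its two time integrals at $T-\eps$. It is bounded and $\Fc_{T-\eps}$-measurable. Since $0\le a\le1$, we have $|Y-Y'|\le C\eps$ on every path. Given $\Fc_{T-\eps}$, the variable $X_T$ has a density within $\eps$ of $1$. So~\eqref{eq:FK} gives
\[
 \Big|\int\chi\,\Rc_{u_\eps}1-\E[Y']\int\chi\Big|\le C\eps\int|\chi|\qquad\text{for all continuous }\chi .
\]
This means that $\|\Rc_{u_\eps}1-\E[Y']\|\le C\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Necessity}\label{sec:necessity}

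In each case we check a hypothesis of Lemma~\ref{lem:continuum}, using Proposition~\ref{prop:routes} and Remark~\ref{rem:smoothing}.

\vspace{0.5em}

\noindent(i) Assume that~\eqref{eq:balance} fails. Consider the symmetric set
\[
 \Sigma:=\big\{\big(\gamma(x)-\gamma(x'),\,r(x)-r(x')\big);\ x,x'\in\T^d,\ x\ne x'\big\}\subset\R^2 .
\]
Its linear span meets the open quadrant $(0,\infty)^2$. Otherwise, separating these two convex sets would give a vector $(\theta,1-\theta)$ with $\theta\in[0,1]$ orthogonal to $\Sigma$, and~\eqref{eq:balance} would hold. Since $\Sigma=-\Sigma$, some convex combination of points of $\Sigma$ lies in $(0,\infty)^2$. Denote its weights by $\alpha_j$ and the corresponding pairs by $(x_j,x_j')$.

The set $\{(x,x');\,x\ne x'\}$ is diffeomorphic to $\T^d\times(\T^d\setminus\{0\})$, so it is connected, even for $d=1$. Choose a smooth path $(z_1,z_2)$ in this set that spends a time close to $\alpha_jT$ at each pair $(x_j,x_j')$. Then
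\[
 \int_0^T\gamma(z_1)\,dt>\int_0^T\gamma(z_2)\,dt,\qquad \int_0^Tr(z_1)\,dt>\int_0^Tr(z_2)\,dt,
\]
that is, $S_1<S_2$ and $W_1>W_2$. By Proposition~\ref{prop:routes}(ii), $\Rc_{u_\eps}1>0$ on $\T^d$ for small $\eps$. Lemma~\ref{lem:continuum}(i) applies with $h=1$.

\vspace{0.5em}

\noindent(ii) Assume that $\beta(x_1)\ne\beta(x_2)$, and take the constant routes $z_i\equiv x_i$. Since $W_i/S_i=e^{T\beta(x_i)}$, the numbers $S_1/S_2$ and $W_1/W_2$ differ. Choose a smooth $h$ with $h_1=1$ and with $h_2$ strictly between these numbers. For $\chi=h$, the limit in Proposition~\ref{prop:routes}(i) is positive. Lemma~\ref{lem:continuum}(ii) applies.

\vspace{0.5em}

\noindent(iii) If $\beta$ is not constant, we use the example from~(ii). Otherwise $r$ is not constant. Take constant routes with $W_1\ne W_2$, and let $\chi=1$, $h_1=1$ and $h_2=0$. The limit in Proposition~\ref{prop:routes}(i) is nonzero, so Lemma~\ref{lem:continuum}(iii) applies. \qed

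\subsection{Proof of Proposition~\ref{prop:kappa}}

Identity~\eqref{eq:LLid} holds with its last term multiplied by $\kappa$, and local monotone couplings satisfy~\eqref{eq:LL} for positive continuous densities. So uniqueness holds if $\beta$ is constant.

Conversely, assume that $\beta(x_1)\ne\beta(x_2)$. Given a smooth $U$, we repeat the construction of Section~\ref{sec:response} for the new system, with $u:=U/\kappa$. Lemma~\ref{lem:continuum} is unchanged. Now $\dot m=n(T)$, where
\[
 \partial_tn-\Delta n-\dv(n\,DU)-rn=\kappa(t)\,\dv(m\,Da),\qquad n(0)=0,
\]
and $a,m$ solve the first two equations of~\eqref{eq:linear} with $U$ in place of $u$. The functions $a$ and $m$ do not depend on $\kappa$. Hence $n(T)$ depends continuously, in the uniform norm, on $\kappa\in L^1(0,T)$. It is thus enough to obtain $n(T)>0$ on the support of $h$ for $\kappa=\1_{[0,T-\tau]}$, with some $\tau\in(0,T)$ and some $h\ge0$, $h\not\equiv0$.

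Let $H^V$ be the kernel of $e^{\tau(\Delta+V)}$. For $U$ vanishing on $[T-\tau,T]$ we have
\[
 2n(T)=e^{\tau(\Delta+r)}\,\Rc_U\,e^{\tau(\Delta-\gamma)}h,
\]
where $\Rc_U$ refers to the horizon $T-\tau$. We apply Proposition~\ref{prop:routes}(i) and Remark~\ref{rem:smoothing} on this horizon, with the constant routes $x_1,x_2$ and with $\chi=H^r(\cdot,x)$. These test functions are equicontinuous, and $\Rc_Ue^{\tau(\Delta-\gamma)}h$ is bounded in $L^1$ independently of $U$ by~\eqref{eq:FK}. So $2n(T,x)$ can be made uniformly close to
\begin{equation}\label{eq:kappa}
 -\frac14\Big(W_1H^r(x_1,x)-W_2H^r(x_2,x)\Big)\int\Big(S_1H^{-\gamma}(x_1,\cdot)-S_2H^{-\gamma}(x_2,\cdot)\Big)h,
\end{equation}
with $S_i=e^{-(T-\tau)\gamma(x_i)}$ and $W_i=e^{(T-\tau)r(x_i)}$.

Fix $\xi$ strictly between the distinct numbers $e^{-T(\gamma(x_1)-\gamma(x_2))}$ and $e^{T(r(x_1)-r(x_2))}$. As $\tau\to0$, the ratio $H^0(x_2,\cdot)/H^0(x_1,\cdot)$ tends to $0$ at $x_1$ and to $\infty$ at $x_2$. For small $\tau$ it therefore takes the value $\xi$ at some point $x_*$. We also have $e^{-\tau\|V\|}\le H^V/H^0\le e^{\tau\|V\|}$. So, for small $\tau$, the two expressions in large parentheses in~\eqref{eq:kappa} have strictly opposite signs on a ball around $x_*$. Take $h\ge0$, $h\not\equiv0$, supported in this ball. Then~\eqref{eq:kappa} is positive on the support of $h$, and Lemma~\ref{lem:continuum}(i) applies. \qed

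\appendix

\section{Proof of Lemma~\ref{lem:iteration}}\label{app}

(i) In the variables $\varphi:=e^{-u/2}$ and $\psi:=e^{w/2}$, equations \eqref{eq:u} and \eqref{eq:w} are the semilinear heat equations
\begin{equation}\label{eq:heat}
 -\partial_t\varphi-\Delta\varphi=\tfrac12(\gamma u-\hat F)\,\varphi,\qquad
 \partial_t\psi-\Delta\psi=\tfrac12(\gamma u+2r-\hat F)\,\psi,
\end{equation}
where $\hat F$ is evaluated at $(t,x,w-u)$. Their nonlinearities are smooth for $\varphi,\psi>0$. The maximum principle applied to \eqref{eq:u} and \eqref{eq:w} gives the a priori bounds
\[
 \|\Ac w\|\le\|G\|+T\|F\|,\qquad
 \|\Bc u\|\le\|u\|+2\|\log m_0\|+T\big(\|F\|+\|\gamma\|\,\|u\|+2\|r\|\big).
\]
These keep $\varphi$ and $\psi$ in compact subsets of $(0,\infty)$. So the unique local smooth solutions extend to $[0,T]$, and $\Tc$ is bounded.

Let $w_1\ge w_2$. The difference $\Ac w_1-\Ac w_2$ solves a linear equation of the form~\eqref{eq:a} with a nonnegative source and terminal value, so it is nonnegative. The same argument with~\eqref{eq:b} applies to $\Bc$, because $\gamma\ge0$.

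\vspace{0.5em}

\noindent(ii) Put $w^n:=\Tc^nw^0$ and $u^n:=\Ac w^n$, and let $\psi^n,\varphi^n$ be the corresponding variables. The sequences are monotone and uniformly bounded. Hence the right-hand sides in~\eqref{eq:heat} are uniformly bounded.

By Duhamel's formula, $\varphi^n(0)$ is bounded in $C^1(\T^d)$, and so is $\psi^{n+1}(0)=m_0/\varphi^n(0)$. It follows that $\psi^{n+1}$ is bounded in the parabolic H\"older space $C^{\alpha/2,\alpha}([0,T]\times\T^d)$, for any $\alpha\in(0,1)$. The terminal value $\varphi^{n+1}(T)$ is a smooth function of $x$ and $\psi^{n+1}(T)$. So $\varphi^{n+1}$ is bounded in the same space.

Suppose now that both sequences are bounded in $C^{l/2,l}$ for some non-integer $l>0$. Then so are the right-hand sides in~\eqref{eq:heat}. We use the Schauder estimates for the heat equation~\cite[Chapter~IV]{LSU}. The estimate away from the terminal time bounds $\varphi^n(0)$ in $C^{l+2}$. The global estimate then bounds $\psi^{n+1}$, and after it $\varphi^{n+1}$, in $C^{1+l/2,2+l}$. By induction, all derivatives are bounded uniformly in $n$. The monotone sequences thus converge in $C^\infty$, and their limits solve \eqref{eq:u}--\eqref{eq:w}.

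\vspace{0.5em}

\noindent(iii) The same bootstrap applies to a classical solution of \eqref{eq:u}--\eqref{eq:w}. \qed

\end{document}
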